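# Payoff tails and the predictive value of best reply structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best replies of a two-player game form paths that end in fixed points or cycles. Simulations show that this structure predicts how often learning converges, although learners seldom trace the cycles themselves. Here we ask when they do. We study fictitious play in $N\times N$ games with independent, identically distributed payoffs, and our results hold with probability tending to one as $N\to\infty$. If the payoff density has a power-law tail of index $\alpha<2$, fictitious play from a given opening profile locks on to a best reply path, follows it forever, and fails to converge. If $\alpha>2$, it can follow the cycles shorter than about $N^{1/\alpha}$, but no prior belief lets it follow the longer ones on which best reply dynamics typically ends. With Gaussian payoffs it cannot follow any best reply cycle forever. The best reply structure has the same law in all these ensembles, so its relation to learning is decided by the payoffs that it discards.

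---

A qualitative description of a complex system is most useful when we know the conditions under which it determines the dynamics. For two-player games, Pangallo, Heinrich and Farmer [1] proposed such a description: the *best reply structure*, which records only the best reply to each move. Equivalently, the game is replaced by its *Boolean reduction*, in which best replies pay one and other moves pay zero. In simulations with Gaussian payoffs, the share of cycles in this structure was strongly correlated with the non-convergence of six learning algorithms. The trajectories, however, did not resemble the cycles. The authors attributed the imperfect correlation to *quasi-best replies*, moves that are almost as good as the best one.

Is there an ensemble in which the reduction is exact, so that players who remember the whole history pass through the same profiles as players who remember only the last move? Counting cycles cannot decide this, because with independent payoffs the counts do not depend on the payoff distribution. We answer the question for fictitious play [2] and find a threshold at tail index two, the boundary of finite variance. For example, among the symmetric stable distributions, the Gaussian is the only one for which the reduction fails.

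The best reply structure of a random game is now well understood. It is a random bipartite mapping [3], and best reply dynamics typically ends in a cycle with length of order $\sqrt N$ [4–6]. Learning with memory in Gaussian games has been studied with the methods of statistical physics [7]. These works do not determine whether a learner with memory follows the best reply cycles.

A second literature treats fictitious play in particular games. We borrow from Shapley [8] the idea of proving non-convergence through geometrically growing runs of play. Krishna and Sjöström [9] identified the special role of cycles with two moves per player, and games have been designed to force fictitious play along a long prescribed path [10]. Biggar and Papadimitriou [11] give a spectral stability test for a given cycle. They also give a structural criterion, which requires that no better reply leads out of the cycle. Our cycles typically have of order $N$ such exits at each step. The closest static counterpart of our result is due to Pei and Takahashi [12], who show that the gap between rationalizability with pure and with mixed beliefs depends on the payoff distribution.

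## Results

### Following the best reply structure

Each player has $N$ moves. We write $\Pi(w,u)$ for the payoff of move $w$ against the opponent's move $u$, and $b(u)$ for the best reply to $u$. All $2N^2$ payoffs are independent and have the same distribution. It has *tail index* $\alpha$ if its density is of order $x^{-1-\alpha}$ for large $x$ and its left tail is no heavier. Student's distribution with $\alpha$ degrees of freedom is an example.

In fictitious play each player best replies to a weighted record of her opponent's past moves. *Standard* fictitious play gives all rounds equal weight. Formal definitions are in Materials and Methods.

**Table 1. Terminology**

| Term | Meaning |
|---|---|
| Best reply path of $s_0$ | The sequence $s_0,s_1,\dots$ with $s_{m+1}=b(s_m)$ |
| $k$-cycle | A closed path with $k$ moves per player; $k=1$ is a fixed point |
| Best reply vector $\boldsymbol v$ | The list $(n_N,\dots,n_1)$, where $n_k$ counts the $k$-cycles |
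| Phase $m$ | A run of rounds in which the profile $\{s_{m-1},s_m\}$ is played |
| Following a path | Playing phases $1,2,3,\dots$ in order forever, or staying at the fixed point if one is reached |

To see what following a path looks like, take standard fictitious play in a Boolean reduction, with ties broken in favor of the new move. The move $s_{m+1}$ takes over from $s_{m-1}$ once $s_m$ has been played as often as $s_{m-2}$. Until the path closes, the phases therefore last $1,1,2,3,5,\dots$ rounds. The players reproduce best reply dynamics at an exponentially decreasing speed.

### Predictive value

With heavy tails, the original game produces the same sequence of profiles. Throughout, "with high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Let the payoffs have tail index $\alpha<2$, and let the players have no prior.*

*(a) Fix a move $s_0$. With high probability, fictitious play opened at $\{s_0,b(s_0)\}$ follows the best reply path of $s_0$, for every weight sequence and every tie-breaking rule.*

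*(b) Fix any opening profile. With high probability, standard fictitious play eventually joins and follows the best reply path of one of the two opening moves. It ends in a $k$-cycle with $\sqrt N/\log N\le k\le\sqrt N\log N$, and it does not converge.*

In [1] the frequency of non-convergence is estimated by $\mathcal F(\boldsymbol v)=\sum_{k\ge2}kn_k\big/\sum_{k\ge1}kn_k$. We can now compute it.

**Corollary 2.** *In the setting of Theorem 1(a) there is $\delta>0$ such that, uniformly over the vectors $\boldsymbol v$ that have probability at least $\exp(-N^\delta)$,*

$$\mathbb P(\text{standard fictitious play does not converge}\mid\boldsymbol v)=\frac{\sum_{k\ge3}kn_k}{\sum_{k\ge1}kn_k}+o(1).$$

*If instead the past is discounted at a fixed exponential rate, the probability is $\mathcal F(\boldsymbol v)+o(1)$. Every fixed nonzero list of cycle counts satisfies the condition on $\boldsymbol v$ for large $N$.*

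The estimate of [1] is thus asymptotically exact under discounting. For standard fictitious play the 2-cycles must be counted as convergent, which agrees with the direction of the bias reported there.

### Variation with the tail of the payoffs

For lighter tails the correspondence breaks down, beginning with the longest cycles.

**Theorem 3.** *Let the payoffs have tail index $\alpha>2$, and fix $\delta>0$. With high probability:*

*(a) every $k$-cycle with $k\le N^{1/\alpha-\delta}$ is followed by fictitious play opened, without a prior, at any of its profiles;*

*(b) no $k$-cycle with $k\ge N^{1/\alpha+\delta}$ is followed by standard fictitious play, whatever the prior.*

**Theorem 4.** *Let the payoffs be Gaussian. With high probability, no $k$-cycle with $k\ge2$ is followed by standard fictitious play, whatever the prior.*

Any finite history can serve as a prior, so the excluded cycles cannot be joined at a later time either. In both cases they include, with high probability, the cycle that best reply dynamics reaches from a given move.

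### Analytical approach

We outline the mechanism here and give the proofs in the Supplementary Information. Suppose $\alpha>1$. A best reply earns about $N^{1/\alpha}$, and its lead over the second best reply is usually of the same order. Against the other recently played moves, both replies earn payoffs of order one. Older moves are negligible because the phases grow exponentially.

Memory therefore changes a decision mainly when the two best payoffs differ by order one. This happens about once in $N^{1/\alpha}$ steps, while the path closes after about $N^{1/2}$ steps. The two scales cross at $\alpha=2$.

## Discussion

Games with the same law of best replies can relate to learning in very different ways. For $\alpha<2$ the best reply structure gives the entire long-run sequence of play. In large Gaussian games with independent payoffs, standard fictitious play cannot remain on any best reply cycle, so any predictive value of these cycles must be indirect.

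We have not settled the boundary case $\alpha=2$. Theorems 3(b) and 4 do not say whether fictitious play converges after it leaves a cycle. Correlated payoffs and smooth algorithms such as replicator dynamics are also outside our results, although the equivalence of stability notions in [11] suggests a similar threshold for the latter.

## Materials and Methods

### Fictitious play

Round $t$ has weight $\omega_t>0$, the same for both players, with $\sum_t\omega_t=\infty$. Let $x_u$ be a prior weight $x_u^0\ge0$ plus the total weight of the past rounds in which $u$ was played. The *score* of a move $w$ is
$$S_w=\sum_u\Pi(w,u)\,x_u .$$
In each round the players simultaneously choose moves of maximal score, with ties broken arbitrarily. Without a prior, any opening is allowed. Play *converges* if each player's normalized weights converge.

Standard fictitious play has $\omega_t=1$. Exponential discounting has $\omega_t=\lambda^{-t}$ with $0<\lambda<1$, which is a case of experience-weighted attraction [13] with infinite payoff sensitivity.

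### Payoff matrices

A payoff $X$ has tail index $\alpha>0$ if it has a density $f$ such that, for some $c,C>0$ and all large $x$,
$$cx^{-1-\alpha}\le f(x)\le Cx^{-1-\alpha},\qquad \mathbb P(X<-x)\le Cx^{-\alpha}.$$

Let $M(u)=\Pi(b(u),u)$. For any payoff density, the map $b$ is uniformly distributed and independent of these maxima. Given $b$, the vectors $\Pi(\cdot,u)$ are independent. Given also the maxima, all remaining payoffs are independent, and $\Pi(w,u)$ has the law of $X$ conditioned on $X<M(u)$. If $M(u)$ exceeds the median, this law has density between $f$ and $2f$ on $(-\infty,M(u))$.

We always take $N$ large and put $L=\lceil e^{\sqrt{\log N}}\rceil$. Thus $L=N^{o(1)}$, while $L$ exceeds every power of $\log N$. For power-law tails we put $a=N^{1/\alpha}$ and $M_*=a/L$. The event
$$E=\{M(u)\ge M_*\text{ and }|\Pi(w,u)|\le a^4\text{ for all }u,w\}$$
is independent of $b$. It fails with probability at most $2Ne^{-cL^\alpha}+O(N^{-2})=O(N^{-2})$. Constants may change from line to line and depend only on the payoff distribution.

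### Best reply paths

Let $\ell$ be the number of distinct moves on the path of a fixed move, and let the path end in a $k$-cycle. Revealing the best replies one at a time gives
$$\mathbb P(\ell>j)=\prod_{i=1}^j\Big(1-\frac{\lfloor i/2\rfloor}{N}\Big)\le e^{-(j-1)^2/(4N)}.\tag{1}$$
Given $\ell$, the number $k$ is uniform on $\{1,\dots,\lfloor\ell/2\rfloor\}$. Hence $\sqrt N/\log N\le k\le\sqrt N\log N$ with high probability (see also [5]).

The expected number of $k$-cycles is $k^{-1}\prod_{i<k}(1-i/N)^2$ [6]. By Markov's inequality, with high probability
$$\text{there are at most }\log^2N\text{ cycles, containing at most }\sqrt N\log N\text{ moves in all.}\tag{2}$$

---

# Supplementary Information

## S1. Duration of the phases

Write $M_m=M(s_m)$, let $\tau_m$ be the total weight of phase $m$, and put
$$y_m=M_{m-1}M_m\tau_m .$$
We assume that all maxima are positive, as they will be in every application.

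In phase $m$ the move $s_m$ starts with maximal score and gains strictly more than its rivals. Its owner therefore keeps it throughout the phase and in the next round. We call the other player the *mover*. Applying this observation to phase $m-1$ shows that, at the start of phase $m\ge2$, every move $w$ of the mover satisfies
$$S_{s_{m-1}}-S_w\ge\tau_{m-1}\big(M_{m-2}-\Pi(w,s_{m-2})\big).\tag{S1}$$

For a set $J$ of moves of one player, define
$$\varepsilon(J)=\max\Big\{\frac{|\Pi(w,u)|}{M(u)}:\ u\in J,\ w\in b(J),\ w\ne b(u)\Big\},$$
with an empty maximum equal to zero. Let $\varepsilon_m=\varepsilon(\{s_m,s_{m-2},s_{m-4}\})$. Negative indices are always omitted.

**Lemma S1.** *For any prior and weights, suppose that phases $1,\dots,m$ have been completed and phase $m+1$ has begun, where $m\ge2$ and $s_{m+1}\ne s_{m-1}$. Then*
$$y_m\ge\frac{1-\varepsilon_m}{1+\varepsilon_m}\,y_{m-1}.\tag{S2}$$
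*If also $m\ge4$, $s_{m+1}\ne s_{m-3}$, $M_{m-1}\ge M_{m-3}/2$ and $\varepsilon_m,\varepsilon_{m-1},\varepsilon_{m-2}\le0.01$, then*
$$y_m\ge1.4\,y_{m-3}.\tag{S3}$$

*Proof.* Write $\varepsilon=\varepsilon_m$, and let $D$ be the value of $S_{s_{m-1}}-S_{s_{m+1}}$ at the start of phase $m$. This gap is closed during the phase, so $D\le(1+\varepsilon)M_m\tau_m$. By (S1), $D\ge(1-\varepsilon)M_{m-2}\tau_{m-1}$. Multiplying by $M_{m-1}$ gives (S2).

For (S3) we go back two more phases. By (S1), $s_{m-3}$ leads $s_{m+1}$ by at least $(1-\varepsilon)M_{m-4}\tau_{m-3}$ at the start of phase $m-2$. This lead falls by at most $2\varepsilon M_{m-2}\tau_{m-2}$ during that phase, at the end of which $S_{s_{m-1}}\ge S_{s_{m-3}}$. Phase $m-1$ then adds at least $(1-\varepsilon)M_{m-2}\tau_{m-1}$ to the lead of $s_{m-1}$ over $s_{m+1}$. Multiplying the resulting bound on $D$ by $M_{m-1}$, we get
$$(1+\varepsilon)y_m\ge(1-\varepsilon)y_{m-1}+\frac{M_{m-1}}{M_{m-3}}\big[(1-\varepsilon)y_{m-3}-2\varepsilon y_{m-2}\big].$$

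If $y_{m-2}\ge2y_{m-3}$, two applications of (S2) give (S3). Otherwise the bracket is at least $0.95y_{m-3}$, while $y_{m-1}\ge0.96y_{m-3}$ by (S2). Then $1.01y_m\ge1.425y_{m-3}$. ∎

**Lemma S2.** *Suppose that $E$ holds and phase $m+1$ has begun. Suppose also that $\varepsilon_j\le1/L$ and $s_{j+1}\notin\{s_{j-1},s_{j-3}\}$ for $2\le j\le m$. Then, for $1\le i\le j\le m$,*
$$y_i\le2e^{-c(j-i)/\log N}\,y_j.\tag{S4}$$
*Consequently, for each fixed $A$ and large $N$,*
$$\sum_{i\le j-L}\tau_i\le N^{-A}\tau_j,\qquad\sum_{i\le j}\tau_i\le N^{O(1)}\tau_j.\tag{S5}$$

*Proof.* All maxima lie in $[1,a^4]$, so the sequence $M_i,M_{i+2},\dots$ can halve only $O(\log N)$ times in succession. For some $B=O(\log N)$, every block of $B$ steps therefore contains three consecutive steps to which (S3) applies.

By (S2), the other steps together multiply $y$ by at least $(1-2/L)^B=1-o(1)$. Each full block thus multiplies $y$ by at least $1.3$, and an incomplete block multiplies it by at least $0.9$. This proves (S4). The bounds (S5) follow from $\tau_i/\tau_j\le a^8y_i/y_j$ and $L\gg\log^2N$. ∎

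## S2. Paths that are followed

### S2.1 A deterministic criterion

Fix a path, and a possibly empty set $H$ of at most $L$ moves that carries the prior. For $m\ge2$, the *window* $J_m$ consists of $s_m,s_{m-2},\dots,s_{m-2L+2}$ together with the moves in $H$ of the same player. Thus $|J_m|\le2L$. Call $m$ *good* if
$$\varepsilon(J_m)\,\frac{M_{m-1}}{M_*}\le L^{-4}\tag{G1}$$
and, for every move $w\notin b(J_m)$ of the mover,
$$\sum_{u\in J_m}\frac{\Pi(w,u)^+}{M(u)}\le1-2L\,\varepsilon(J_m)-\frac1N.\tag{G2}$$
The first condition will prevent a return to a recent move. The second excludes quasi-best replies.

**Lemma S3.** *Suppose that $E$ holds, every $m\ge2$ is good, and phase 2 begins. Suppose that the prior satisfies $\sum_uM(u)x_u^0\le L^3M_*\tau_1$. Then fictitious play follows the path. If the path ends in a $k$-cycle with $k\ge3$, play does not converge. If $k\le2$, standard fictitious play converges to a Nash equilibrium.*

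*Proof.* Assume that phase $m\ge2$ has begun. If $s_{m+1}=s_{m-1}$, both players are best replying and they stay forever. Otherwise we show that phase $m+1$ begins. For now we assume $k\ge3$ or $m\le\ell-1$, so that Lemma S2 applies to phases $1,\dots,m-1$.

Put $\varepsilon=\varepsilon(J_m)$ and $\Delta=M_{m-2}\tau_{m-1}$. The opponent's moves outside $J_m$ were played only in phases up to $m-2L+1$. By (S5), together they contribute at most $N^{-2}\Delta$ in absolute value to any score.

Regard the mover's scores as affine functions of the additional weight placed on $s_m$. Let $\theta$ be the additional weight at which $s_{m+1}$ catches up with $s_{m-1}$. By (S1), $\theta>0$. We claim that all other moves are strictly behind at $\theta$.

*Moves in $b(J_m)$.* Let $T=\sum_uM(u)x_u$, summed over the opponent's moves at the start of phase $m$. Phase $j$ contributes at most $y_j/M_*$ to $T$, and the prior contributes at most $L^3y_1/M_*$. By (S4),
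$$T\le3L^3y_{m-1}/M_*=3L^3\Delta M_{m-1}/M_* ,$$
so (G1) gives $\varepsilon T\le3\Delta/L$.

The initial gap between $s_{m-1}$ and $s_{m+1}$ is at most $2T+2N^{-2}\Delta$, and it closes at rate at least $M_m/2$. Hence $\varepsilon M_m\theta=O(\Delta/L)$. For $w\in b(J_m)\setminus\{s_{m-1},s_{m+1}\}$, (S1) now shows that at $\theta$
$$S_{s_{m-1}}-S_w\ge(1-\varepsilon)\Delta-2\varepsilon M_m\theta>0 .$$

*Moves outside $b(J_m)$.* At $\theta$, let $Z=\max_{u\in J_m}M(u)x_u$, attained at $u^*$. Then $Z\ge\Delta$. For $w\notin b(J_m)$, (G2) gives
$$S_w\le Z\,(1-2L\varepsilon-N^{-1}+N^{-2})<Z\,(1-2L\varepsilon-N^{-2})\le S_{b(u^*)}.\tag{S6}$$
This proves the claim.

Each other move is weakly behind $s_{m-1}$ at $0$ and strictly behind at $\theta$, so it is strictly behind on $(0,\theta]$. Beyond $\theta$ the unique leader is $s_{m+1}$, which has the largest slope. Since $\sum_t\omega_t=\infty$, the mover switches to $s_{m+1}$. This completes the induction unless $k=2$.

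*Two-cycles.* The argument above covers $m=\ell-2$ and $m=\ell-1$, one phase for each player. For either value, the opponent's cycle moves are $s_m,s_{m-2}$, and the mover's are $s_{m+1},s_{m-1}$. For any other move $w$ of the mover, put
$$r=\Pi(w,s_m)^+/M_m,\qquad r'=\Pi(w,s_{m-2})^+/M_{m-2}.$$
Then $r+r'+2\varepsilon<1$, by (G1) if $w\in b(J_m)$ and by (G2) otherwise.

Choose $q$ with $r+\varepsilon<q<1-r'-\varepsilon$. The mixture $qs_{m+1}+(1-q)s_{m-1}$ earns more than $w$ against both of the opponent's cycle moves, and it is ahead of $w$ at $\theta$. By induction on the rounds, neither player ever leaves her two cycle moves. Each mover must eventually switch to her other cycle move, so the cycle is followed.

*Convergence.* The case $k=1$ is immediate. For $k=2$, the $2\times2$ subgame becomes zero-sum after a positive rescaling and the addition of terms that depend only on the opponent's move. Robinson's theorem [14] states that standard fictitious play in a zero-sum game approaches the optimal strategies, from any initial scores. Play therefore converges to the unique equilibrium of the subgame. By the domination just shown, it is an equilibrium of the full game.

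For $k\ge3$, (S5) shows that every late phase carries at least a fixed fraction of all the weight so far. A limit would then have to give probability one to each move on the cycle, which is impossible. ∎

Without a prior, the opening $\{s_0,s_1\}$ is always followed by $\{s_1,s_2\}$, so only $E$ and goodness need checking. Both hold in the Boolean reduction multiplied by $a$.

### S2.2 Frequency of bad steps

**Lemma S4.** *Let the tail index be any $\alpha>0$, and put $\gamma=\min(1,1/\alpha)$. Condition on $b$, and fix a path and a set $H$. For each $m$, the probability that $E$ holds and $m$ is not good is at most $N^{-\gamma+o(1)}$, uniformly in these choices.*

*Proof.* Fix $0<p<\min(1,\alpha)$ and write $\varepsilon=\varepsilon(J_m)$. Condition also on the maxima, assuming that all are at least $M_*$. Since $\mathbb E|X|^p<\infty$,
$$\mathbb E\,\varepsilon^p\le8L^2M_*^{-p}\,\mathbb E|X|^p=N^{-p/\alpha+o(1)}.$$
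By Markov's inequality, (G1) fails with conditional probability at most $(M_{m-1}/a)^pN^{-p/\alpha+o(1)}$. The first factor has bounded mean on our event, because $\mathbb P(M_{m-1}>ax)\le Cx^{-\alpha}$ for $x\ge1$.

Now suppose that (G1) holds and that $w$ violates (G2). Put $r_u=\Pi(w,u)^+/M(u)<1$. These numbers sum to more than $1/2$, so for some $u\in J_m$
$$r_u\ge\frac1{4L}\quad\text{and}\quad r_u>1-Y,\qquad\text{where }Y=2L\varepsilon+\frac1N+\sum_{u'\ne u}r_{u'}.$$
For fixed $u$ and $w\notin b(J_m)$, the variables $r_u$ and $Y$ are conditionally independent. On $[1/(4L),1]$ the density of $r_u$ is at most $CL^{1+\alpha}M_*^{-\alpha}=N^{-1+o(1)}$. Moreover,
$$\mathbb E\min(1,Y)\le\frac1N+\mathbb E(2L\varepsilon)^p+\sum_{u'\ne u}\mathbb E\,r_{u'}^p\le N^{-p/\alpha+o(1)}.$$
The displayed event thus has probability at most $N^{-1-p/\alpha+o(1)}$. Sum over the at most $2LN$ pairs $(u,w)$, and let $p$ increase to $\min(1,\alpha)$. ∎

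### S2.3 Proofs of Theorem 1(a), Corollary 2 and Theorem 3(a)

Take $H$ empty. A path is eventually periodic, so goodness of all $m$ amounts to at most $\ell+2L$ conditions. Given $b$, the hypotheses of Lemma S3 therefore fail with probability at most
$$\ell\,N^{-\gamma+o(1)}.\tag{S7}$$
If $\alpha<2$, choose $\delta>0$ with $1/2+\delta<\gamma$. By (1), $\ell\le N^{1/2+\delta}$ except with probability at most $\exp(-N^{2\delta}/5)$. This proves Theorem 1(a).

The same bounds remain $o(1)$ after conditioning on any $\boldsymbol v$ with probability at least $\exp(-N^\delta)$. For Corollary 2 we then need the law of $k$ given $\boldsymbol v$. Condition on the set of cyclic moves and on the best replies to all other moves. This determines the first cyclic move on the path, while the arrangement into cycles remains uniform among those with vector $\boldsymbol v$. By symmetry, that move lies on a $k$-cycle with probability $kn_k/\sum_jjn_j$.

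Lemma S3 now gives the first formula. Under exponential discounting every round carries at least a fixed fraction of the total weight, so 2-cycles also fail to converge. This gives the second.

Finally, fix the cycle counts and let $h=\sum_kkn_k$. The cycles can be chosen in $\Theta(N^{2h})$ ways. By the matrix-tree theorem, the remaining best replies can be placed in $h(2N-h)N^{2(N-h-1)}$ ways. Dividing by $N^{2N}$ shows that $\boldsymbol v$ has probability $\Theta(1/N)$, which completes Corollary 2.

For Theorem 3(a), all the openings on a $k$-cycle together give at most $2kL$ goodness conditions. The expected number of $k$-cycles is at most $1/k$. By Lemma S4, the failure probability is at most
$$O(N^{-2})+\sum_{k\le N^{1/\alpha-\delta}}2L\,N^{-1/\alpha+o(1)}=o(1).\qquad∎$$

### S2.4 Arbitrary openings: proof of Theorem 1(b)

Let the opening be $\{p_0,q_0\}$, with best reply paths $(p_j)$ and $(q_j)$. We show that one path is soon abandoned.

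Fix $K\ge3$ and let $H=\{p_j,q_j:0\le j\le K\}$. With high probability, the moves $p_j,q_j$ with $j\le K+1$ are distinct and both paths have at most $N^{1/2+\delta}$ distinct moves, with $\delta$ as in the proof of Theorem 1(a). Condition on such a map $b$. By Lemma S4, with high probability $E$ holds and all indices are good on every path that starts in $H$.

The variables $M(u)/a$, $u\in H$, are independent and tight in $(0,\infty)$. Their densities are uniformly bounded on compact subsets of $(0,\infty)$, because they are at most $Naf(ax)$.

We compare the game with the *reduced game*, in which $b(u)$ earns $M(u)$ against $u$ and every other move earns zero. Suppose that the history so far lies in $H$. Each player's half of $H$ is one of the windows $J_2,J_3$ of the path of $p_0$. The calculation (S6) therefore shows that no move outside $b(H)$ has maximal score. For $u\in H$, the score of $b(u)$ differs from its reduced score $M(u)x_u$ by at most $2L^{-3}$ times the largest reduced score of that player.

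With high probability, none of the ratios $iM(u)/(jM(u'))$, for distinct $u,u'\in H$ and $1\le i,j\le K$, lies within $5L^{-3}$ of one. The two games then produce identical play for $K$ rounds.

In the reduced game, suppose that $\{p_{j-1},q_{j-1}\}$ has been played for $t$ rounds and is followed by $\{p_j,q_j\}$. The switches to $p_{j+1}$ and $q_{j+1}$ are almost surely due after
$$\big\lceil tM(q_{j-1})/M(p_j)\big\rceil\quad\text{and}\quad\big\lceil tM(p_{j-1})/M(q_j)\big\rceil$$
rounds. If these numbers differ, the next profile is $\{p_j,p_{j+1}\}$ or $\{q_j,q_{j+1}\}$. Call it $\{s_0,s_1\}$. Only the scores of $s_1$ and $s_2$ then grow, so $\{s_1,s_2\}$ comes next.

The two numbers differ whenever $M(p_j)>M(q_{j-1})$ and $M(q_j)<M(p_{j-1})$. These events have probability $1/4$ and are independent for odd $j$. Since ratios of maxima are tight, phase 2 begins by round $K$ with probability at least $1-\eta_K$ for large $N$, where $\eta_K\to0$.

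Treat the rounds before phase 1 as a prior. With high probability it satisfies
$$\sum_uM(u)x_u^0\le2K\max_{u\in H}M(u)\le L^3M_* ,$$
so Lemma S3 applies. Let $N\to\infty$ and then $K\to\infty$. The cycle length bounds following (1) hold for both paths, and non-convergence follows from Lemma S3. ∎

## S3. Cycles that cannot be followed

We condition on a map $b$ that satisfies (2), and index the moves of each cycle periodically. Here $J$ denotes $\{s_m,s_{m-2},\dots,s_{m-2L+2}\}$.

### S3.1 Power-law tails: proof of Theorem 3(b)

A payoff that is not a maximum exceeds $M_*/L$ in absolute value with probability at most $N^{-1+o(1)}$. So with high probability $E$ holds and $\varepsilon_m\le1/L$ everywhere on the cycles. Lemma S2 then applies to any play that follows a cycle with $k\ge3$. In particular $\tau_m\to\infty$ along such a play.

Call a segment $s_{m-2L+1},\dots,s_m$ of a long cycle an *obstacle* if:

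1. all its maxima lie in $[a/L,aL]$, and $|\Pi(w,u)|\le L$ whenever $w\in\{s_{m-1},s_{m+1}\}$, $u\in J$ and $w\ne b(u)$;
2. some move $z$ off the cycle has $\Pi(z,s_m)>M_m-1$, $\Pi(z,s_{m-2})\ge L^8$, and $\Pi(z,u)\ge-L$ for the other $u\in J$.

The first condition fails with probability $O(L^{1-\alpha})$. Given the payoffs involved in it, each of at least $N/2$ candidates $z$ satisfies the second independently, with probability at least
$$c\,(aL)^{-1-\alpha}L^{-8\alpha}=N^{-1-1/\alpha-o(1)}.$$
A segment is thus an obstacle with probability at least $N^{-1/\alpha-o(1)}$.

Disjoint segments are independent, since each involves only payoffs against its own moves. A cycle with $k\ge N^{1/\alpha+\delta}$ has $\lfloor k/L\rfloor$ disjoint segments, so it lacks an obstacle with probability at most $\exp(-N^{\delta-o(1)})$. With high probability, every such cycle has one.

Suppose that standard fictitious play follows the cycle, and consider a late passage through an obstacle. By (S5), the prior and the phases up to $m-2L+1$ together contribute at most $\tau_{m-1}$ in absolute value to any score. By (S4) and condition 1, phases $m-2L+2,\dots,m-1$ have total weight $O(L^4\log N)\tau_{m-1}\le L^5\tau_{m-1}$.

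At the start of phase $m$, the move $s_{m-1}$ therefore leads $s_{m+1}$ by at most $2aL^6\tau_{m-1}$. The gap closes by at least $a/(2L)$ per round, so $\tau_m\le4L^7\tau_{m-1}+1\le5L^7\tau_{m-1}$. At the end of the phase,
$$S_z-S_{s_{m+1}}\ge\big(L^8-L-2L^6-2\big)\tau_{m-1}-\tau_m>0 .$$
Thus $s_{m+1}$ cannot be played next, a contradiction. ∎

### S3.2 Gaussian payoffs: proof of Theorem 4

Fictitious play is invariant under positive affine changes of the payoffs, so we take them to be standard normal. Put $a=\sqrt{2\log N}$. For fixed $t>0$ we have $\mathbb P(|X|>ta)\le N^{-t^2}$ and $\mathbb P(X>ta)=N^{-t^2-o(1)}$. Using (2), with high probability:

- all payoffs lie in $[-2a,2a]$;
- all maxima on cycles lie in $[0.99a,1.3a]$;
- all payoffs that enter the numerators of the $\varepsilon_m$ on cycles lie in $[-0.72a,0.72a]$.

Hence $\varepsilon_m\le3/4$, and (S2) gives $y_m\ge y_{m-1}/7$ along any cycle that is followed.

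*Growth.* Call a cyclic move $u$ exceptional if one of the at most four payoffs against $u$ that enter these numerators exceeds $0.009a$ in absolute value. Given the maxima, moves are exceptional independently, each with probability at most $N^{-c}$.

With high probability, cycles with $k\le3L$ contain no exceptional move. A union bound also shows that, with high probability, no $3L+4$ consecutive moves of a longer cycle contain more than $\lceil1/c\rceil$ exceptional ones.

Now suppose that a cycle with $k\ge3$ is followed, and split any $3L$ consecutive steps into triples. By (S3), all but $O(1)$ triples multiply $y$ by at least $1.4$. The rest multiply it by at least $7^{-3}$. Therefore $y_i\le C\,1.3^{-(j-i)/3}y_j$ for all $i\le j$. For an absolute constant $C_0\ge1$, it follows that
$$\sum_{i\le j}\tau_i\le C_0\tau_j,\qquad\sum_{i\le j-L}\tau_i\le\tau_j/N.\tag{S8}$$

*A better move.* Put $\eta=0.01/C_0$, and choose one position $m$ on each cycle with $k\ge2$, using only $b$. With probability at least $1-N^{-c'}$, for some $c'>0$, the following hold there:

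1. $M_m,M_{m-2}\le1.01a$, and $|\Pi(w,u)|\le\eta a$ whenever $w\in\{s_{m-1},s_{m+1}\}$, $u\in J$ and $w\ne b(u)$;
2. some move $z$ off the cycle earns at least $0.6a$ against both $s_m$ and $s_{m-2}$, and at least $-\eta a$ against the rest of $J$.

For the second statement, given maxima of at least $0.99a$, each of at least $N/2$ candidates succeeds independently with probability $N^{-0.72-o(1)}$. By (2), with high probability both statements hold on all these cycles.

Suppose that standard fictitious play follows one of them, and let
$$G=S_z-\tfrac12\big(S_{s_{m-1}}+S_{s_{m+1}}\big).$$
Whenever phase $m$ ends, $s_{m+1}$ has maximal score, and $s_{m-1}$ had maximal score one round earlier. Hence $G\le2a$ at that moment, on every lap.

On the other hand, each round in which the opponent plays $s_m$ or $s_{m-2}$ raises $G$ by at least $0.09a$. For $k=2$ this is already a contradiction. For $k\ge3$, a round with another move of $J$ lowers $G$ by at most $2\eta a$, and any other round lowers it by at most $4a$. By (S8), at the end of phase $m$,
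$$G\ge G_0+\big(0.09-2\eta C_0-4/N\big)\,a\,\tau_{m-1}\ge G_0+0.06\,a\,\tau_{m-1},$$
where $G_0$ is the contribution of the prior. The right side tends to infinity over successive laps, again a contradiction. ∎
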